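# When is non-normal normal?

Claude

*Autonomous unpublished manuscript*

## Rotating incoherent data to display independent coordinates of a prescribed shape

**Abstract.** Consider $n$ deterministic whitened points in $\mathbb R^d$ whose lengths are nearly equal and whose directions are nearly orthogonal, in a fourth-moment sense. For any $k\le d$, we find $k$ orthonormal directions along which every bounded set of coordinates looks asymptotically independent, with a prescribed marginal law. The law may be the terminal law of any Brownian martingale whose volatility has mean square one and variance at most the limit of $(2d-k-1)/(2n)$, assumed to lie in $(0,1)$. For example, if $n\le 3.7d$, one rotation makes every pairwise scatterplot asymptotically uniform on a square. When $d/n$ has a limit in $(0,1/2)$, Gaussian noise shows that the variance bound cannot be increased.

## 1. A limit result, and two questions

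**Theorem (Diaconis–Freedman [3]).** *Consider a sequence of data sets $x_1,\dots,x_n\in\mathbb R^d$ with $n,d\to\infty$. Assume that for each $\epsilon>0$, only $o(n)$ indices have $\big||x_i|^2-d\big|>\epsilon d$, and only $o(n^2)$ pairs have $|\langle x_i,x_l\rangle|>\epsilon d$. Then the empirical law of the projection in a uniformly random direction converges weakly in probability to $\mathcal N(0,1)$.*

**Interpretation.** A Gaussian picture is weak evidence about the data, since very different data sets produce it. Meckes [12, 13] made this quantitative and determined how quickly the dimension of the projection may grow. Her lecture [12] notes the natural response, which is to search for non-Gaussian pictures. Her two questions can be asked about those pictures as well.

**Question 1.** Are there non-Gaussian pictures that conditions on lengths and angles alone force every data set to contain?

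**Question 2.** If so, how many orthogonal directions can show them at once? Can a whole basis do so?

Earlier work on Question 1 concerns random data. For Gaussian points with $n$ proportional to $d$, Bickel, Kur and Nadler [2] and Montanari and Zhou [15] found non-Gaussian projections. Montanari and Zhou [16] constructed a class of them by stochastic control, for a fixed number of directions. For one direction, Huang, Sellke and Sun [7] characterized the laws that Lipschitz algorithms can find.

Universality theorems for the underlying iterations cover semi-random [4] and certain deterministic [5] matrices. They follow a bounded number of vectors and require off-diagonal entries of nearly the minimal size $n^{-1/2}$.

Question 2 is the setting of independent component analysis, where spurious components have been observed in practice [18]. We know of no earlier theorem that prescribes the shape of a whole basis in this way, even for Gaussian data.

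## 2. Assumptions on the data, and answers

The data are assumed to be *whitened*, meaning that $\frac1n\sum_i x_ix_i^T=I_d$. Put
$$\Delta:=\frac1n\sum_{i,l=1}^n\Big(\frac{\langle x_i,x_l\rangle}{d}-\delta_{il}\Big)^4 .$$
With squares in place of fourth powers, this expression equals $n/d-1$. So when $n/d$ is bounded, $\Delta\to0$ is equivalent to the Diaconis–Freedman conditions with $o(n)$ exceptional pairs $i\ne l$ in place of $o(n^2)$. In particular, it holds if $\max_{i,l}|\langle x_i,x_l\rangle/d-\delta_{il}|\to0$ at any rate. It also holds in probability for whitened Gaussian samples.

Let $\mathfrak W_{d,k}$ be the Stiefel manifold of orthonormal frames $\Theta=(\theta_1,\dots,\theta_k)$ in $\mathbb R^d$. A frame displays $nk$ numbers $\langle x_i,\theta_a\rangle$. The number of degrees of freedom per displayed number is
$$r_{n,d,k}:=\frac{\dim\mathfrak W_{d,k}}{nk}=\frac{2d-k-1}{2n}.$$
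For $j\le k$, define
$$D_j(\Theta,\mu):=\max_{a_1,\dots,a_j\text{ distinct}}d_{BL}\Big(\frac1n\sum_{i=1}^n\delta_{(\langle x_i,\theta_{a_1}\rangle,\dots,\langle x_i,\theta_{a_j}\rangle)},\ \mu^{\otimes j}\Big),$$
where $d_{BL}$ uses 1-Lipschitz test functions bounded by 1. Set $D_j=0$ for $j>k$.

**Definition.** For $0<r<1$, let $\mathcal M(r)$ be the set of laws of $\int_0^1\sigma_t\,dB_t$. Here $B$ is a Brownian motion on some filtered space, and $\sigma\ge0$ is progressively measurable with
$$\mathbb E\sigma_t^2=1,\qquad \operatorname{Var}\sigma_t\le r\qquad\text{for all }t.$$

**Theorem 1.** *Consider whitened data sets with $n\to\infty$ and $\Delta\to0$. Let $1\le k\le d$ vary along the sequence, with $\liminf r_{n,d,k}\ge r$ for some $r\in(0,1)$. For every $\mu\in\mathcal M(r)$ there are frames $\Theta\in\mathfrak W_{d,k}$ such that $D_j(\Theta,\mu)\to0$ for every fixed $j$.*

**Examples.** By a deterministic time change and rescaling, the standardized law of $\int\sigma\,dB$ lies in $\mathcal M(r)$ whenever it has finite positive variance and $\operatorname{Var}\sigma_t\le r\,\mathbb E\sigma_t^2$.

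(a) Let $Z$ be standard normal, and let $T$ be smooth and increasing with $\mathbb ET'(Z)^2<\infty$. Clark's formula represents $T(B_1)$ with volatility $\mathbb E[T'(B_1)\mid B_t]$. By Jensen's inequality, the standardized law of $T(Z)$ belongs to $\mathcal M(r)$ if
$$(\mathbb ET'(Z))^2\ge(1-r)\,\mathbb ET'(Z)^2 .$$
For the lognormal law of $e^{\lambda Z}$, this says $r\ge1-e^{-\lambda^2}$. For the uniform law, $T$ is the normal distribution function, and it says $r\ge1-\sqrt3/2$. Taking $k=d$ gives the following.

> *If the data are whitened, $\Delta\to0$ and $n\le(2+\sqrt3)d$, then after a rotation every $j$ coordinates are asymptotically uniform on $[-\sqrt3,\sqrt3]^j$, for every fixed $j$.*

(b) Stop Brownian motion at $\pm1$, and run it until the probability of having stopped is $r$. The volatility is an indicator with mean at least $1-r$. So $\mathcal M(r)$ contains a law with two atoms of total mass $r$.

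**Theorem 2.** *Let the data be a whitened standard Gaussian sample, with $d/n\to\rho\in(0,1/2)$ and $r_{n,d,k}\to r$. If $\mu$ gives mass greater than $r$ to a finite set, then for some $\epsilon>0$,*
$$\mathbb P\Big[\inf_{\Theta\in\mathfrak W_{d,k}}D_1(\Theta,\mu)\le\epsilon\Big]\to0 .$$

In view of (b), Theorem 1 fails in this range if $\mathcal M(r)$ is replaced by $\mathcal M(r')$ for any $r'>r$, however the frame is chosen. We do not claim that $\mathcal M(r)$ contains every unavoidable law, or that $2+\sqrt3$ is optimal for the uniform law.

For $k=1$, the class agrees up to scale with the driftless class in [7, 16], because $\min_\lambda\mathbb E(\lambda\sigma-1)^2=\operatorname{Var}\sigma/\mathbb E\sigma^2$.

The original Diaconis–Freedman conditions would not suffice for Theorem 1. Split the coordinates into blocks of four, and in each block take the twelve vectors $\sqrt{d/2}\,(e_a\pm e_b)$, $a<b$. These $n=3d$ points are whitened and satisfy those conditions. For any projection, the mean fourth power within a block is twice the square of the mean square. By Jensen's inequality, a bounded nondegenerate centered limit law has kurtosis at least $2$. The uniform law has kurtosis $9/5$.

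We deduce Theorem 1 from a quantitative statement. Call a diffusion $d\xi_t=s(t,\xi_t)\,dB_t$ on $[0,1]$, with $\xi_0=0$, *$K$-regular* if $s$ is measurable, is $C^1$ in $x$, and satisfies
$$K^{-1}\le s\le K,\qquad|\partial_xs|\le K,\qquad s=1\text{ for }t\le K^{-1},\qquad\mathbb Es(t,\xi_t)^2=1 .$$
Write $\mu_t$ for the law of $\xi_t$.

**Theorem 3.** *Let the data be whitened, and let $j\le k\le d$. Suppose a $K$-regular diffusion has $\operatorname{Var}s(t,\xi_t)\le r_{n,d,k}-K^{-1}$ for all $t$. Then there is a random $\Theta\in\mathfrak W_{d,k}$ with*
$$\mathbb P\big[D_j(\Theta,\mu_1)>C(\Delta+n^{-1})^c\big]\le Ce^{-n^c},$$
*where $C,c>0$ depend only on $K$ and $j$.*

As in [12], we use infinitesimal random rotations to prove an averaged theorem, and then apply concentration. Here the covariance of each rotation depends on the current picture. Steering a walk through its covariance is familiar from discrepancy theory [11] and spin glasses [19], and free probability is used to analyze such a walk in [8].

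**Notation.** We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ or $|\cdot|$ for the Euclidean norm. The derivative in direction $v$ is $\partial_v$. The constants $C,c$ may change from line to line.

## 3. An abstract freeness theorem

Matrices with small entries are known to be asymptotically free from suitable independent random diagonal matrices [1, 9]. Our matrices all depend on one random vector, and a Poincaré inequality replaces independence.

Let $y$ be a random vector in an open set $\Omega\subset\mathbb R^N$. Assume that
$$\operatorname{Var}F(y)\le K_0\,\mathbb E|\nabla F(y)|^2\tag{1}$$
for all bounded $C^1$ functions $F$ on $\Omega$ with bounded gradient. Applying this to $(F-\mathbb EF)^2$ gives
$$\mathbb E(F-\mathbb EF)^4\le18K_0^2\,\mathbb E|\nabla F|^4.\tag{2}$$

Fix $\delta\in(0,1]$. Call a $C^1$ function $S:\Omega\to\mathbb R^{N\times N}$ *slow* if
$$\|S\|\le K_0,\qquad\|\partial_vS\|\le K_0\sqrt\delta\,|v| .$$
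Fix a slow $W$ that also satisfies
$$\|\partial_vW\|_F\le K_0|v|,\qquad\sum_{p,q}(\mathbb EW_{pq})^4\le K_0\delta N .$$
A *diagonal letter* is a matrix $\operatorname{diag}(f(y_p)-\mathbb Ef(y_p))$, where $f\in C^1$ and $|f|,|f'|\le K_0$. A *word* is a nonempty product in which $W$ and diagonal letters alternate.

**Theorem 4.** *Let $A$ be a word. With constants depending only on $K_0$ and the length of $A$:*

1. *If $A$ contains $W$, then $\mathbb E\sum_{p,q}A_{pq}^4\le C\delta^cN$.*
2. *If $A$ contains a diagonal letter, then $|\mathbb E\operatorname{tr}(AS)|\le C\delta^cN$ for every slow $S$. In particular, $\|\mathbb EA\|_F^2\le C\delta^cN$.*

*Proof.* We use induction on the number $l$ of diagonal letters, proving part 2 before part 1. Note that a matrix of bounded operator norm has entries whose fourth powers sum to at most $CN$.

For part 2, absorb any $W$ at either end of $A$ into $S$. This changes only the constants in the definition of slow. We may thus take $A=D_1WD_2\cdots WD_l$. Put $F_p=(WD_2\cdots WD_lS)_{pp}$, which means $S_{pp}$ if $l=1$. Each entry of $D_1$ is bounded and centered, so (1) gives
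$$|\mathbb E\operatorname{tr}(AS)|\le C\sum_p(\operatorname{Var}F_p)^{1/2}\le C\Big(N\sum_p\mathbb E|\nabla F_p|^2\Big)^{1/2}.$$

Expand $\nabla F_p$ by the product rule. A term that differentiates $W$ or $S$ has norm at most $C\sqrt\delta$. For a term that differentiates $D_m$, write the product as $A'D_mA''$. The expected squared norms of these terms, summed over $p$, are at most
$$C\,\mathbb E\sum_{p,q}(A'_{pq})^2(A''_{qp})^2\le C\Big(N\,\mathbb E\sum_{p,q}(A'_{pq})^4\Big)^{1/2}.$$
The word $A'$ contains $W$ and has fewer than $l$ diagonal letters, so this is at most $C\delta^cN$ by induction. This proves the trace bound. Taking $S$ to be a constant multiple of $(\mathbb EA)^T$ gives the bound on $\mathbb EA$.

For part 1, a diagonal letter at either end can be removed at the cost of a constant. So suppose that $A$ begins and ends with $W$. We have $\sum(\mathbb EA_{pq})^4\le C\delta^cN$, by hypothesis if $l=0$ and by part 2 otherwise. By (2), it remains to bound $\mathbb E\sum_{p,q}|g_{pq}|^4$ for each product-rule term $g_{pq}$ of $\nabla A_{pq}$.

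Suppose the term differentiates a factor $W$. Then $|g_{pq}|\le C\sqrt\delta$ and
$$\sum_{p,q}|g_{pq}|^2\le C\sum_{u=1}^N\|\partial_{e_u}W\|_F^2\le CN,$$
which suffices.

Suppose instead that it differentiates $D$ in $A=A'DA''$. Let $H'$ and $H''$ be the entrywise squares of $A'$ and $A''$. Then $|g_{pq}|^2\le C(H'H'')_{pq}$. The row and column sums of $H''$ are bounded, so $\|H''\|\le C$. Hence
$$\sum_{p,q}|g_{pq}|^4\le C\|H'\|_F^2=C\sum_{p,q}(A'_{pq})^4,$$
and the induction hypothesis applies. ∎

## 4. The controlled rotation

Assume the hypotheses of Theorem 3, and write
$$r=r_{n,d,k},\qquad\rho=d/n,\qquad N=nk,\qquad t_0=1/K,\qquad\delta=\Delta+1/n .$$
Then $\rho\ge r\ge1/K$. We may assume $\delta\le1$ and $d\ge j+3$, since otherwise the theorem holds by enlarging $C$.

Let $X$ be the $n\times d$ matrix with rows $x_i$, so that $P=XX^T/n$ is an orthogonal projection. Identify $\mathbb R^{n\times k}$ with $\mathbb R^N$, using indices $p=(i,a)$. For an $N\times N$ matrix $A$, define the partial traces
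$$(\operatorname{tr}_1A)_{ab}=\sum_iA_{(i,a),(i,b)},\qquad(\operatorname{tr}_2A)_{il}=\sum_aA_{(i,a),(l,a)}.$$
They satisfy
$$\|\operatorname{tr}_1A\|_F^2\le n\|A\|_F^2,\qquad\|\operatorname{tr}_2A\|_F^2\le k\|A\|_F^2.\tag{3}$$

### The tangent projection

For $y\in\mathbb R^{n\times k}$, put $Q=y^Ty/n$, and let $\Omega=\{y:Q\succ t_0I/2\}$. On $\Omega$, let $U=y(y^Ty)^{-1/2}$, and let $\mathcal P_y$ be the orthogonal projection onto $\{yS:S=S^T\}$. Set
$$\Pi(y)=P\otimes I_k-\mathcal P_y .$$
When $Py=y$, this is the orthogonal projection onto $\{H:PH=H,\ y^TH+H^Ty=0\}$.

On $\Omega$ we have
$$\|\partial_v\Pi\|\le\frac{C|v|}{\sqrt n},\qquad\|\partial_v\Pi\|_F\le C\sqrt{\frac kn}\,|v|,\qquad\|\partial_vU\|_F\le\frac{C|v|}{\sqrt n}.\tag{4}$$
To see this, let $\mathcal L_yS=yS$ for symmetric $S$. Its pseudoinverse has norm at most $C/\sqrt n$, while $\|\mathcal L_v\|\le|v|$ and $\|\mathcal L_v\|_F\le\sqrt k|v|$. The derivative of $\mathcal P_y$ is $(I-\mathcal P_y)\mathcal L_v\mathcal L_y^+$ plus its transpose, which gives the first two bounds. For the third, put $G=(y^Ty)^{1/2}$. Then $\partial_vU=(I-UU^T)vG^{-1}+UA$, where $GA+AG=U^Tv-v^TU$.

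The definition of $\Pi$ is invariant under scalar multiplication of $y$. At an orthonormal frame it reads
$$\Pi(U)H=\big(P-\tfrac12UU^T\big)H-\tfrac12UH^TU,\qquad\text{so}\qquad\operatorname{tr}_1\Pi(U)=rnI_k.\tag{5}$$
If $Q\succeq t_0I$ and $t\in[t_0,1]$, the segment from $y=\sqrt n\,UQ^{1/2}$ to $\sqrt{nt}\,U$ lies in $\Omega$. Integrating (4) along it gives
$$\|\Pi(y)-\Pi(U)\|_F^2\le Ck\|Q-tI\|_F^2.\tag{6}$$

### The diffusion coefficient

Fix $t\ge t_0$ and write $s=s(t,\cdot)$. We first design the coefficient in a formal algebra.

Take the algebraic free product of the following two algebras:

- the bounded $C^1$ functions with bounded derivative, with the state $\int\cdot\,d\mu_t$;
- the algebra spanned by $1$ and a projection $\pi$, with the state $\pi\mapsto r$.

Put $w=\pi-r$. We use these standard facts [17, Lectures 5–6]. The free product is spanned by $1$ and the alternating words in $w$ and centered functions. The free product state $\tau$ is a trace and vanishes on these words. For the inner product $\tau(AB^*)$, two words are orthogonal unless they have the same pattern of letters. In that case their inner product is the product of the inner products of corresponding letters.

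**Lemma 5.** *There are $L=L(K)$ and functions $\varphi,\psi$, with $C^1$ norms at most $C$, such that*
$$J=\pi\sum_{l=0}^L(\varphi w)^l\psi$$
*has the following properties.*

1. *$JJ^*-s^2$ is a linear combination of alternating words containing $w$.*
2. *$JJ^*-\pi/r$ is a linear combination of alternating words containing a centered function.*

*The number and lengths of the words, their coefficients, and the $C^1$ norms of their letters are at most $C$.*

*Proof.* Put
$$m=\tau(s),\qquad\varphi=\frac{s/m-1}{r},\qquad q=r(1-r)\tau(\varphi^2)=\frac{(1-r)(1-m^2)}{rm^2}.$$
Then $\varphi$ is centered. Since $1-m^2\le r-1/K$, we have $q\le1-1/K$. Choose $L$ so large that $\gamma:=(1-r)q^L/r\le1/(2K^2)$. Define $\psi>0$ by
$$\psi^2=b\big(s^2+\gamma(s^2-1)\big),\qquad b^{-1}=r^2(1+\gamma)+\frac{r(1-r)}{m^2}\sum_{l<L}q^l .$$
The function $\psi^2$ is bounded above and away from zero, and $\tau(\psi^2)=b$.

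Let $Z_l=w(\varphi w)^l\psi$. Expanding $\pi=r+w$ gives
$$J=r\psi+\frac sm\sum_{l<L}Z_l+Z_L .$$
Each $Z_l$ is a combination of alternating words that begin with $w$ and contain it $l+1$ times. Therefore, for every function $f$,
$$\tau(fZ_l)=0,\qquad\tau(fZ_lZ_{l'}^*)=\delta_{ll'}\,\tau(f)\,r(1-r)q^lb .$$
It follows that $\tau(fJJ^*)$ is the integral of $f$ times
$$r^2\psi^2+r(1-r)b\Big(\frac{s^2}{m^2}\sum_{l<L}q^l+q^L\Big)=s^2 .$$

Now expand $JJ^*$ into a constant and alternating words. This takes a bounded number of multiplications and centerings, which gives the stated bounds. The words containing $w$ are orthogonal to all functions. So the remaining terms sum to $s^2$ almost everywhere for $\mu_t$, and hence everywhere, since $\mu_t$ has full support. This proves part 1.

Likewise, the words containing a centered function are orthogonal to $1$ and $\pi$. Since $\tau(\pi JJ^*)=\tau(JJ^*)=1$, the remaining terms sum to $\pi/r$. ∎

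Define the matrix $J_t(y)$ by substituting $\Pi(y)$ for $\pi$, and $\operatorname{diag}(f(y_p))$ for each function $f$. When $Py=y$, this substitution preserves all algebraic identities. By (4),
$$\|J_t\|\le C,\qquad\|\partial_vJ_t\|_F\le C|v|.\tag{7}$$

### The process

Let $O$ be Haar distributed in $SO(d)$, and let $\Theta_0$ consist of its first $k$ columns. With an independent Brownian motion $\mathbf B$ in $\mathbb R^N$, solve
$$dy_t=J_t(y_t)\,d\mathbf B_t,\qquad y_{t_0}=\sqrt{t_0}\,X\Theta_0,$$
in the linear space $\{y:Py=y\}$.

Write $\Gamma=J_tJ_t^T$. The increments lie in the range of $\Pi$, so the martingale part of $y^Ty$ vanishes. Itô's formula gives
$$\frac{dQ}{dt}=\frac1n\operatorname{tr}_1\Gamma\succeq0.\tag{8}$$
Thus $Q\succeq t_0I$ at all times, and the solution exists on $[t_0,1]$.

The construction is equivariant under column permutations, and the initial law is invariant under them. When $k=d$ this holds for even permutations only, which suffices because $d\ge j+3$. In particular, all ordered $j$-tuples of distinct columns have the same law.

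**Lemma 6.** *For each $t$, the vector $y_t$ satisfies (1) with $K_0=C$. Consequently, $U(y_t)$ satisfies a Poincaré inequality with constant $C/n$.*

*Proof.* The Poincaré constant of $SO(d)$ is at most $C/d$ [14], and $O\mapsto y_{t_0}$ is $\sqrt n$-Lipschitz. This settles time $t_0$.

Consider an Euler step
$$y'=y+\int_u^{u+h}J_t(y)\,d\mathbf B_t .$$
It can only increase $Q$, so it stays in $\Omega$. The Gaussian Poincaré inequality and (7) give
$$\operatorname{Var}(F(y')\mid y)\le Ch\,\mathbb E[|\nabla F(y')|^2\mid y].$$
Also $\mathbb E[|\partial_vy'|^2\mid y]\le(1+Ch)|v|^2$ by (7). Cauchy–Schwarz then gives
$$\big|\nabla\,\mathbb E[F(y')\mid y]\big|^2\le(1+Ch)\,\mathbb E[|\nabla F(y')|^2\mid y],$$
with gradients taken within $\{Py=y\}$.

One step therefore changes a Poincaré constant $\kappa$ into at most $(1+Ch)\kappa+Ch$. The constants remain bounded over a time interval of length one. Letting $h\to0$ proves the first claim, and (4) gives the second. ∎

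## 5. An averaged theorem

Define the final frame by
$$\Theta=X^TU(y_1)/\sqrt n .$$
It belongs to $\mathfrak W_{d,k}$, and $X\Theta=\sqrt n\,U(y_1)$. Let $\nu$ be the empirical law of the rows of the first $j$ columns of $X\Theta$.

**Proposition 7.** $d_{BL}(\mathbb E\nu,\mu_1^{\otimes j})\le C\delta^c$.

*Proof.* **A coupling.** Let $\Gamma^{(i)}$ be the submatrix of $\Gamma$ indexed by $(i,1),\dots,(i,j)$. After enlarging the probability space, we can write
$$d(y_{ia})_{a\le j}=(\Gamma^{(i)})^{1/2}\,d\beta_i,$$
where $\beta_i$ is a Brownian motion in $\mathbb R^j$.

Write $O^Tx_i=|x_i|\omega_i$, with $\omega_i$ uniform on the sphere. Let $\chi$ be an independent chi variable with $d$ degrees of freedom. Define
$$\xi_{ia}(t_0)=\sqrt{t_0}\,\chi\,\omega_{ia},\qquad d\xi_{ia}=s(t,\xi_{ia})\,d\beta_{ia}.$$
For each $i$, the vector $(\xi_{ia}(t))_{a\le j}$ has law $\mu_t^{\otimes j}$.

We track three errors:
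$$e_1=\frac1n\sum_i\sum_{a\le j}\mathbb E(y_{ia}-\xi_{ia})^2,\qquad e_2=\frac1k\mathbb E\|Q-tI\|_F^2,\qquad e_3=\frac1n\Big\|\frac{\mathbb Eyy^T}{n}-\frac{tk}{d}P\Big\|_F^2 .$$
Let $e=e_1+e_2+e_3$. At time $t_0$ we have $e_2=e_3=0$ and
$$e_1\le\frac{j}{nd}\sum_i\mathbb E(\chi-|x_i|)^2\le C\sqrt\delta .$$

**The mean of the tangent projection.** We claim that
$$\Big\|\mathbb E\Pi-\frac r\rho P\otimes I\Big\|_F^2\le CN(e+\delta).\tag{9}$$
By (6), we may replace $\Pi(y)$ with $\Pi(U)$ and use (5). Since $yy^T/n-tUU^T=U(Q-tI)U^T$,
$$\Big\|\mathbb EUU^T-\frac kdP\Big\|_F^2\le Cn(e_2+e_3).$$
Also $r/\rho=1-k/(2d)-1/(2d)$. This handles the first term in (5).

The mean of the operator $H\mapsto UH^TU$ has squared Frobenius norm $\mathbb E\langle U,U'\rangle^2$, where $U'$ is an independent copy of $U$. By Lemma 6, the conditional variance of $\langle U,U'\rangle$ given $U'$ is at most $Ck/n$. The columns of $\mathbb EU$ are equal, so this matrix has rank at most one and norm at most one. Hence $|\langle\mathbb EU,U'\rangle|\le1$. It follows that $\mathbb E\langle U,U'\rangle^2\le C$, which proves (9).

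**The covariance.** Put
$$W=\Pi-\mathbb E\Pi+\frac r\rho(P-\rho I)\otimes I .$$
Then $\sum(\mathbb EW_{pq})^4=r^4\Delta N$. By (4) and Lemma 6, Theorem 4 applies to $y_t$ and $W$.

In the expansions of Lemma 5, replace $\Pi-rI$ by $W$. Also replace each letter $\operatorname{diag}(f(y_p))$, where $\int f\,d\mu_t=0$, by $\operatorname{diag}(f(y_p)-\mathbb Ef(y_p))$. The first replacement is controlled by (9). For the second, the coupling and column symmetry give
$$\sum_p(\mathbb Ef(y_p))^2\le CNe_1 .$$
All the letters have bounded operator norm. We conclude that
$$\Gamma=\operatorname{diag}\big(s(t,y_p)^2\big)+R_1+R_1'=\Pi/r+R_2+R_2',\tag{10}$$
where
$$\|R_1'\|_F^2+\|R_2'\|_F^2\le CN(e+\delta).$$
Here $R_1$ and $R_2$ are bounded linear combinations of words covered by parts 1 and 2 of Theorem 4, respectively. The bound on the remainders is linear in $e$, which will allow us to use Gronwall's inequality.

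**The first error.** Let $S_i=\operatorname{diag}(s(t,y_{ia}))_{a\le j}$. The matrix $H=(\Gamma^{(i)})^{1/2}-S_i$ solves
$$(\Gamma^{(i)})^{1/2}H+HS_i=\Gamma^{(i)}-S_i^2 .$$
Since $S_i\succeq I/K$, we have $\|H\|_F\le K\|\Gamma^{(i)}-S_i^2\|_F$. Itô's isometry now gives
$$e_1'\le Ce_1+\frac Cn\sum_i\mathbb E\|\Gamma^{(i)}-S_i^2\|_F^2 .$$

By column symmetry, the last term is a bounded combination of two averages of $\mathbb E(R_1+R_1')_{pq}^2$. One is over the diagonal. The other, present when $j\ge2$, is over the positions $((i,a),(i,b))$ with $a\neq b$. Each average involves at least $N$ positions. Cauchy–Schwarz and part 1 of Theorem 4 bound the contribution of $R_1$ by $C\delta^c$. Hence
$$e_1'\le C(e+\delta^c).$$

**The second error.** Let $A$ be a word occurring in $R_2$, and put $M=n^{-1}\operatorname{tr}_1A$. Then $\|M\|\le C$, and (3) gives
$$\|\partial_vM\|\le n^{-1/2}\|\partial_vA\|_F\le Cn^{-1/2}|v| .$$
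So $I_n\otimes M^T$ is slow, and part 2 of Theorem 4 yields
$$n\,\mathbb E\|M\|_F^2=\mathbb E\operatorname{tr}\big(A(I_n\otimes M^T)\big)\le C\delta^cN .$$
Combining this with (3), (5), (6) and (10), we obtain
$$\mathbb E\|n^{-1}\operatorname{tr}_1\Gamma-I\|_F^2\le Ck(e+\delta^c).$$
By (8), $e_2(t)\le C\int_{t_0}^t(e+\delta^c)$.

**The third error.** By (9), (10) and part 2 of Theorem 4,
$$\|\mathbb E\Gamma-\rho^{-1}P\otimes I\|_F^2\le CN(e+\delta^c).$$
The derivative of $\mathbb Eyy^T/n$ is $n^{-1}\operatorname{tr}_2\mathbb E\Gamma$, and $n^{-1}\operatorname{tr}_2(\rho^{-1}P\otimes I)=(k/d)P$. So (3) gives $e_3(t)\le C\int_{t_0}^t(e+\delta^c)$.

**Conclusion.** Together, these estimates give $e(t)\le C\delta^c+C\int_{t_0}^te$. Gronwall's inequality yields $e(1)\le C\delta^c$. At time $1$,
$$\|y-\sqrt n\,U\|_F^2=n\|Q^{1/2}-I\|_F^2\le n\|Q-I\|_F^2 .$$
Choosing a uniformly random row therefore couples $\mathbb E\nu$ with $\mu_1^{\otimes j}$, at mean squared distance at most $2e_1+2je_2$. ∎

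## 6. From the average to every view: concentration of measure

*Proof of Theorem 3.* If $f$ is $\lambda$-Lipschitz on $\mathbb R^j$, then $\int f\,d\nu$ is a $\lambda$-Lipschitz function of $U$. By Lemma 6, its variance is at most $C\lambda^2/n$.

Replace a test function for $d_{BL}$ by its multilinear interpolant on the grid $\epsilon\mathbb Z^j$, setting the values at nodes outside $[-1/\epsilon,1/\epsilon]^j$ to zero. Since $\int|z|^2d\nu=j$, this changes its integrals against $\nu$ and $\mathbb E\nu$ by at most $C\epsilon$. The interpolant is a combination of at most $C\epsilon^{-2j}$ fixed functions, each $C/\epsilon$-Lipschitz, with coefficients in $[-1,1]$. Therefore
$$\mathbb E\,d_{BL}(\nu,\mathbb E\nu)\le C\epsilon+C\epsilon^{-2j-1}n^{-1/2}.$$
Choose $\epsilon=n^{-1/(4j+4)}$. With Proposition 7, this gives $\mathbb E\,d_{BL}(\nu,\mu_1^{\otimes j})\le C\delta^c$.

The distance $d_{BL}(\nu,\mu_1^{\otimes j})$ is itself a 1-Lipschitz function of $U$. A Poincaré inequality with constant $C/n$ implies that such a function exceeds its mean by $u$ with probability at most $Ce^{-cu\sqrt n}$ [10, Chapter 3]. Take $u=n^{-1/4}$ and sum over the at most $n^j$ tuples of columns, which all have the same law. ∎

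## 7. Truncation and smoothing

*Proof of Theorem 1.* It suffices to approximate $\mu$ weakly by terminal laws of regular diffusions, each satisfying $\sup_t\operatorname{Var}s(t,\xi_t)<r$. Indeed, after enlarging $K$, Theorem 3 applies to any one of these diffusions for all large $n$. A diagonal argument over the approximation and over $j$ then finishes the proof.

Let $\sigma$ represent $\mu$, and fix $\epsilon,R>0$. Let $\sigma'=\min(\sigma,R)$ until $\int\min(\sigma,R)\,dB$ first leaves $(-R,R)$, and let $\sigma'=0$ afterwards. Put
$$M_t=\int_0^t\sigma'\,dB,\qquad u_t=(1+\epsilon)\max\Big(1,\frac{\operatorname{Var}\sigma_t'}{r}\Big),\qquad v_t=u_t-\mathbb E(\sigma_t')^2\ge\epsilon .$$

Run an independent Brownian motion for time $\epsilon$. Continue it with the increments of $M_t+\int_0^t\sqrt{v}\,dB'$, where $B'$ is another independent Brownian motion. Rescale space and change time deterministically, so that the resulting martingale $\tilde\xi$ has variance $t$ at each $t\in[0,1]$.

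After the initial segment, its volatility is $\tilde\sigma=\sqrt{((\sigma')^2+v)/u}$. This is bounded above and away from zero, and has mean square one. Since $x\mapsto\sqrt{x^2+v}$ is 1-Lipschitz,
$$\operatorname{Var}\tilde\sigma\le\frac{\operatorname{Var}\sigma'}{u}\le\frac r{1+\epsilon}.$$

Set $s(t,x)^2=\mathbb E[\tilde\sigma_t^2\mid\tilde\xi_t=x]$. For a volatility that is bounded above and away from zero, Gyöngy's theorem [6] provides a solution of $d\xi=s(t,\xi)\,dB$ with the same one-dimensional marginals as $\tilde\xi$. We have $\mathbb Es^2=1$, and Jensen's inequality gives $\mathbb Es\ge\mathbb E\tilde\sigma$. So the variance bound is preserved.

It remains to check smoothness. After the initial segment, $\tilde\xi_t$ is the sum of a bounded variable $\tilde M_t$ and a centered Gaussian independent of $(\tilde M_t,\tilde\sigma_t)$. That Gaussian has variance bounded below. If $g_t$ is its density, then
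$$s(t,x)^2=\frac{\mathbb E[\tilde\sigma_t^2\,g_t(x-\tilde M_t)]}{\mathbb E\,g_t(x-\tilde M_t)}.$$
The $x$-derivative of this ratio is a covariance of the bounded variables $\tilde\sigma_t^2$ and $\tilde M_t$ under a tilted law, divided by the Gaussian variance. It is therefore bounded, and the diffusion is $K$-regular for some $K$.

As $R\to\infty$, we have $\sigma'_t\to\sigma_t$ in $L^2$ for every $t$. By dominated convergence, $M_1\to\int\sigma\,dB$ in $L^2$, $\int u\to1+\epsilon$ and $\int v\to\epsilon$. Letting $\epsilon\to0$ next, the terminal laws converge to $\mu$. ∎

## 8. The covering number and optimality

*Proof of Theorem 2.* Here $X/\sqrt n$ is uniform on $\mathfrak W_{n,d}$. Let $V$ be its range. Choose a finite set $\Lambda$ and a number $p$ with $r<p<\min(\mu(\Lambda),1/2)$, and put $\ell=\lceil pn\rceil$.

We use the following estimate. Let $u$ be uniform on the unit sphere of a space of dimension $m\le n$. Let $A$ map that space onto $\mathbb R^h$, where $h\le m-2$, with all $h$ singular values at least $b$. The density of $Au$ is at most $b^{-h}(m/2\pi)^{h/2}$. Hence, for every $z$,
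$$\mathbb P[|Au-z|\le\eta]\le\Big(\frac\eta b\sqrt{\frac{en}h}\Big)^h.\tag{11}$$

**Sparse vectors are far from $V$.** The unit vectors with at most $\ell$ nonzero entries have a $b$-net of size at most $2^n(3/b)^\ell$. By (11), each net point lies within $2b$ of $V$ with probability at most $(Cb)^{n-d}$. Also $n-d-\ell\ge cn$. So for a small fixed $b$, the following event $\mathcal G$ has probability tending to one: every such unit vector is at distance at least $b$ from $V$.

**One frame.** Fix $\Theta$. The columns $u_1,\dots,u_k$ of $X\Theta/\sqrt n$ form a uniformly random orthonormal frame. Call a column *clustered* if its restriction to some set $I$ of size $\ell$ is within $2\eta$ of a point of $n^{-1/2}\Lambda^I$.

Condition on the columns preceding $u_a$, and let $H$ be their span. Suppose every $\ell$-sparse unit vector is at distance at least $b$ from $H$, as is the case on $\mathcal G$. Then restriction from $H^\perp$ to $\mathbb R^I$ has all its singular values at least $b$. By (11), the conditional probability that $u_a$ is clustered is at most $(|\Lambda|+1)^n(C\eta/b)^\ell$. Multiplying over the columns gives, for $\eta\le1$,
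$$\mathbb P[\mathcal G\text{ holds and all columns are clustered}]\le(C\eta^p)^{nk},$$
with $C$ independent of $\eta$.

**All frames.** In the operator norm, $\mathfrak W_{d,k}$ has an $\eta$-net of size at most $(C/\eta)^{\dim\mathfrak W_{d,k}}$, by the argument of Szarek [20]. Indeed, every frame can be written as
$$\exp\begin{pmatrix}0&-A_1^T\\A_1&0\end{pmatrix}\begin{pmatrix}E\exp A_2\\0\end{pmatrix}.$$
Here $A_1$ is $(d-k)\times k$, $A_2$ is skew-symmetric and $k\times k$, both have norm at most $\pi$, and $E=\operatorname{diag}(\pm1,1,\dots,1)$. The exponential is 1-Lipschitz on skew-symmetric matrices, so the volumetric bound for balls in normed spaces gives the net.

The probability that $\mathcal G$ holds and some net point has all its columns clustered is therefore at most
$$\big(C\eta^{\,p-r_{n,d,k}}\big)^{nk}.$$
This tends to zero for a small fixed $\eta$.

Finally, choose $\epsilon$ so small that any law within $\epsilon$ of $\mu$ in $d_{BL}$ gives mass greater than $p$ to the $\eta$-neighborhood of $\Lambda$. If $D_1(\Theta,\mu)\le\epsilon$, then each column of $X\Theta$ has at least $\ell$ entries within $\eta$ of $\Lambda$. The net point nearest to $\Theta$ then has all its columns clustered, an event whose probability tends to zero. ∎

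## References

1. G. Anderson and B. Farrell, Asymptotically liberating sequences of random unitary matrices, *Adv. Math.* 255 (2014).
2. P. Bickel, G. Kur and B. Nadler, Projection pursuit in high dimensions, *Proc. Natl. Acad. Sci.* 115 (2018).
3. P. Diaconis and D. Freedman, Asymptotics of graphical projection pursuit, *Ann. Statist.* 12 (1984).
4. R. Dudeja, Y. M. Lu and S. Sen, Universality of approximate message passing with semi-random matrices, arXiv:2204.04281.
5. N. Gorini, C. Jones, D. Kunisky and L. Pesenti, Universality of first-order methods on random and deterministic matrices, arXiv:2604.11729.
6. I. Gyöngy, Mimicking the one-dimensional marginal distributions of processes having an Itô differential, *Probab. Theory Related Fields* 71 (1986).
7. B. Huang, M. Sellke and N. Sun, Algorithmic threshold for high-dimensional projection pursuit I: general theory, arXiv:2608.29416.
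8. D. Jekel, J. S. Sandhu and J. Shi, Potential Hessian ascent: the Sherrington–Kirkpatrick model, *SODA* 2025.
9. D. Kunisky, Generic MANOVA limit theorems for products of projections, arXiv:2301.09543.
10. M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.
11. S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, *SIAM J. Comput.* 44 (2015).
12. E. Meckes, When is normal normal? Quantitative asymptotics of graphical projection pursuit, lecture at Cleveland State University, 2009. See also arXiv:0811.2769.
13. E. Meckes, Projections of probability distributions: a measure-theoretic Dvoretzky theorem, in *Geometric Aspects of Functional Analysis*, Springer, 2012.
14. E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.
15. A. Montanari and K. Zhou, Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks, arXiv:2206.06526.
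16. A. Montanari and K. Zhou, Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?, arXiv:2406.02970.
17. A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability*, Cambridge University Press, 2006.
18. J. Särelä and R. Vigário, Overlearning in marginal distribution-based ICA: analysis and solutions, *J. Mach. Learn. Res.* 4 (2003).
19. E. Subag, Following the ground states of full-RSB spherical spin glasses, *Comm. Pure Appl. Math.* 74 (2021).
20. S. Szarek, Nets of Grassmann manifold and orthogonal group, in *Proceedings of Research Workshop on Banach Space Theory*, University of Iowa, 1982.
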